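# Proper Agnostic Tomography of Low-Weight Stabilizer States: Tight Bounds under Quantum ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grewal, Iyer, Kretschmer, and Liang showed how to find an $\varepsilon$-optimal stabilizer product approximation of an unknown $n$-qubit state in time $n^{O(\log(2/\tau))}/\varepsilon^2$, when the optimal fidelity is at least $\tau$. Their class consists of the stabilizer states with generators of weight one. We determine how far this result extends to generators of any constant weight $w\ge2$. Our bounds concern proper learners, and the lower bounds assume the quantum exponential time hypothesis.

For $w\ge3$, the same runtime is achievable, and its exponent is optimal up to a constant factor. This lower bound also holds for Clifford circuits of any fixed depth $d\ge2$ with unrestricted connectivity. For $w=2$, and more generally for products of constant-size stabilizer states over an unknown partition, we give an algorithm with runtime $\mathrm{poly}(n)\,(1/\tau)^{O(\log\log(1/\tau))}/\varepsilon^2$. Using mixed inputs, we show that the $\log\log(1/\tau)$ in the exponent is necessary as soon as two-qubit factors are allowed.

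## 1 Introduction

A richer ansatz fits more quantum states, but its best member may be harder to find. How quickly does this cost grow when we allow a little entanglement?

Grewal, Iyer, Kretschmer, and Liang [1] studied an ansatz with no entanglement at all: tensor products of single-qubit stabilizer states. They learn the best approximation in time $n^{O(\log(2/\tau))}/\varepsilon^2$, where $\tau$ is a lower bound on its fidelity and $\varepsilon$ is the permitted error. They asked whether the runtime can be made polynomial in $n$ and $1/\tau$, and whether similar algorithms exist for low-depth circuits.

Chen, Gong, Ye, and Zhang [2] later removed $\tau$ from the exponent of $n$, both for this class and for the class of all stabilizer states. One might expect the same for the natural classes in between. We show that, under the quantum exponential time hypothesis, this fails for proper learners. One layer of two-qubit Clifford gates already rules out polynomial time, and two layers put $\log(1/\tau)$ back in the exponent of $n$.

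### 1.1 Agnostic Tomography

**Definition 1.1** (following [1]). Let $\mathcal C$ be a class of pure $n$-qubit states. A *learner* for $\mathcal C$ receives $0<\varepsilon\le\tau$ and copies of a state $\rho$ satisfying
$$F:=\max_{|\phi\rangle\in\mathcal C}\langle\phi|\rho|\phi\rangle\ge\tau.$$
With constant probability, it must describe a state of fidelity at least $F-\varepsilon$. The learner is *proper* if its output lies in $\mathcal C$.

Stabilizer states are described by generators or by Clifford circuits. We assume $\tau\le1/4$, since $\tau$ can always be decreased. We consider three families of classes, none with a prescribed geometry.

- $\mathcal L_w$ contains the stabilizer states whose stabilizer group is generated by Pauli operators of weight at most $w$.
- $\mathcal D_d$ contains the states obtained from $|0^n\rangle$ by $d$ layers of arbitrary one- and two-qubit Clifford gates.
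- $\mathcal{SP}_b$ contains the tensor products of stabilizer states on at most $b$ qubits each, over any partition of the qubits.

The class of [1] is $\mathcal L_1=\mathcal{SP}_1$. The next class is $\mathcal L_2=\mathcal{SP}_2=\mathcal D_1$ (Lemma 2.2).

### 1.2 Our Results

The *quantum exponential time hypothesis* (QETH) asserts that, for some $\delta>0$, no bounded-error quantum algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$.

Our first theorem says that the runtime of [1] extends to every constant weight, and is optimal from weight three on.

**Theorem 1.2.** *For each fixed $w$, the class $\mathcal L_w$ has a proper learner with runtime $n^{O(\log(2/\tau))}/\varepsilon^2$.*

*Assuming QETH, there are constants $c,\tau_0>0$ such that the following hold for $\mathcal L_w$ with any fixed $w\ge3$, and for $\mathcal D_d$ with any fixed $d\ge2$, even on pure inputs.*

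1. *For each fixed $\tau\le\tau_0$, no proper learner runs in time $O\big((n/\varepsilon)^{c\log(1/\tau)}\big)$. The hard instances have $\varepsilon=\Theta(1/n)$.*
2. *When $\tau$ is part of the input, no proper learner runs in time $\mathrm{poly}(n)\,(1/\tau)^{c\log(1/\tau)}$, even if $\varepsilon\ge\tau/(5\log^2(1/\tau))$.*

At small constant fidelity, these classes are therefore harder to learn properly than the class of all stabilizer states. Weight two behaves differently.

**Theorem 1.3.** *For each fixed $b$, the class $\mathcal{SP}_b$ has a proper learner with runtime*
$$\mathrm{poly}(n)\cdot(1/\tau)^{O(\log\log(1/\tau))}/\varepsilon^2.$$

*Assuming QETH, there is a constant $c>0$ such that, for each fixed $b\ge2$, no proper learner for $\mathcal{SP}_b$ runs in time*
$$\mathrm{poly}(n,1/\varepsilon)\cdot(1/\tau)^{c\log\log(1/\tau)}.$$
*This remains true if the learner may output any stabilizer state. The hard instances are mixed and have $\varepsilon=\tau/\mathrm{polylog}(1/\tau)$.*

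The constants in the upper bounds depend on $w$ or $b$. For $b=1$, Theorem 1.3 improves the $(1/\tau)^{O(\log(1/\tau))}$ dependence in [2]. Our lower bounds do not apply to $b=1$. They show that, under QETH, the polynomial runtime sought in [1] is impossible for every larger class in these three families.

### 1.3 Main Ideas

**Weight three.** The four-qubit GHZ state has fidelity at most $1/2$ with $\mathcal L_3$, because it needs a generator of weight four. Now append an idle qubit in state $|0\rangle$. The state
$$\frac12\sum_{x,y\in\{0,1\}}|x,x,y,y,x\oplus y\rangle$$
lies in $\mathcal L_3$ and attains fidelity $1/2$. So an optimal approximation may borrow an idle qubit, and any idle qubit will do.

We prove by a coding argument that $k$ such GHZ states, together with any number of idle qubits, have optimal fidelity exactly $2^{-k}$. There is then an optimizer for every choice of $k$ idle qubits. A small perturbation breaks this tie in favor of the choices that form a clique in a given graph.

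**Weight two.** Here we use a different tie. All perfect matchings of singlets on $2k$ qubits have fidelity $4^{-k}$ with the maximally mixed state, and there are $k^{\Theta(k)}$ of them. A perturbation turns the choice of matching into a quadratic assignment problem.

**The algorithm.** Put $k\approx\log(1/\tau)$. Stabilizer bootstrapping [2] makes $O(k)$ guesses, each of which must be a new stabilizer of the optimizer. To match our lower bound, each guess should succeed with probability $1/\mathrm{poly}(k)$.

We reweight the Bell difference distribution so that its large Fourier coefficients lie in $2^{O(k)}$ cosets of the unknown stabilizer group. A counting argument then shows that most low-weight Paulis with large coefficients have a small restriction that is a true stabilizer. Guessing such restrictions recovers all but $O(k)$ qubits. Finally, we use global optimality and Chebyshev's extremal inequality to locate the remaining errors from $O(\log k)$ lucky measurements.

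### 1.4 Related Work

The closest earlier work is [2], which learns stabilizer states and stabilizer product states in time $\mathrm{poly}(n,1/\varepsilon)(1/\tau)^{O(\log(1/\tau))}$. Its lower bounds concern sample complexity. It also relates stabilizer fidelity to finding subspaces that contain many given points, a viewpoint we use in Section 3.1. The upper bound in Theorem 1.2 is a direct application of its method, so we defer it to Appendix A.

For general product states, Bakshi et al. [3] prove NP-hardness at inverse-polynomial error, and Bao, Helsen, and Nguyen [4] give a fixed-parameter algorithm. Grier, Pashayan, and Schaeffer [5] study the complexity of nearest stabilizer product state problems. Leone, Eisert, and Oliviero [6] prove a conditional $\exp(n^{2-o(1)})$ lower bound for optimizing an observable over all stabilizer states. That bound cannot carry over to our classes, which have only $2^{O(n\log n)}$ members.

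Some restriction on the output is essential in Theorem 1.2. Arunachalam, Dutt, Grewal, and Gupte [7] give a polynomial-time *improper* learner for stabilizer states on pure inputs.

We borrow several classical ideas. The exponential-time hardness of finding cliques is due to Chen, Huang, Kanj, and Xia [9]. The reduction to a permutation problem follows Lokshtanov, Marx, and Saurabh [10], with a histogram-guessing step as in Cygan et al. [11]. Our reweighting is modeled on dependent random choice in the Balog–Szemerédi–Gowers theorem [12], and Lemma 4.3 is a variant of Chang's lemma [13]. The use of Chebyshev polynomials in Lemma 4.7 resembles approximate inclusion–exclusion [14].

## 2 Preliminaries

We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm.

### 2.1 Pauli Operators

We index unsigned Pauli operators $W_x$ by $x\in\mathbb F_2^{2n}$. The symplectic product $[x,y]$ is $0$ if $W_x,W_y$ commute and $1$ otherwise. Orthogonal complements refer to this product. We write $|x|$ for the weight of $W_x$. The *restriction* $x|_C$ agrees with $x$ on the qubits in $C$ and is the identity elsewhere.

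Bell difference sampling [15] uses four copies of $\rho$ and $O(n)$ gates to draw from a distribution $q$ on $\mathbb F_2^{2n}$.

**Lemma 2.1** ([1, Appendix A]). *For every state $\rho$ and every $x$, we have $q(x)\le2^{-n}$. If a stabilizer state with unsigned stabilizer group $S$ has fidelity at least $\tau$ with $\rho$, then $q(S)\ge\tau^4$. The function $f(x):=\mathrm{tr}(W_x\rho)^2$ satisfies $\sum_xf(x)\le2^n$.*

### 2.2 Stabilizers

The unsigned stabilizer group $S$ of a stabilizer state $|\phi\rangle$ satisfies $S=S^\perp$. Paulis in $S$ have expectation $\pm1$, and all others have expectation $0$.

Let $\mathcal X_\phi\subseteq\mathbb F_2^n$ be the space of $X$-parts of elements of $S$. In the computational basis, $|\phi\rangle$ is supported on a coset of $\mathcal X_\phi$, and its amplitudes on that coset have equal magnitude [16].

The *blocks* of $|\phi\rangle$ are the parts of the finest partition across which it is a tensor product. We have $S=\bigoplus_BS_B$, where $S_B$ is the unsigned group of the factor on block $B$. Any set of qubits with a pure marginal is a union of blocks.

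**Lemma 2.2.** $\mathcal L_2=\mathcal{SP}_2=\mathcal D_1$.

*Proof.* Only $\mathcal L_2\subseteq\mathcal{SP}_2$ needs proof. Fix generators of weight at most two and a qubit $i$. If their restrictions to $i$ all commute, then some nonidentity Pauli on $i$ lies in $S^\perp=S$. Otherwise, two generators anticommute on $i$, and so also on a second qubit $j$. These two generators determine a pure state on $\{i,j\}$. In either case, the block of $i$ has size at most two. ∎

Given a list of $r$ stabilizer states, we can select one whose fidelity is within $\varepsilon$ of the best by testing each on $O(\log(2r)/\varepsilon^2)$ copies. It therefore suffices for our algorithms to produce a list containing an optimizer.

### 2.3 Colorings and Cliques

The classical reductions of Impagliazzo, Paturi, and Zane [8] show that QETH implies the following: for some $\delta>0$, no bounded-error quantum algorithm decides 3-colorability of $N$-vertex graphs in time $O(2^{\delta N})$.

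Given such a graph and $k\ge2$, divide its vertices into $k$ groups of size at most $\lceil N/k\rceil$. Let $V_i$ be the set of all assignments of three colors to group $i$. Join $u\in V_i$ to $v\in V_j$, for $i\ne j$, if together they properly color the subgraph induced by the two groups. We call the result the *compatibility graph*. It has $1\le|V_i|\le3^{\lceil N/k\rceil}$, and it contains a $k$-clique exactly when the original graph is 3-colorable.

## 3 Hard Instances and Analysis

### 3.1 Weight Three and Depth Two

Fix one of the classes $\mathcal C$ below, with the parameters shown.

| $\mathcal C$ | $s$ | $\ell$ | $m$ | $m'$ |
|---|---|---|---|---|
| $\mathcal L_w$, $w\ge3$ | $1$ | $w$ | $2w-2$ | $w-1$ |
| $\mathcal D_d$, $d\ge2$ | $2$ | $2^{d-1}$ | $2^{d+1}-3$ | $2^d-1$ |

In both cases,
$$m\ge2s(\ell-1)\qquad\text{and}\qquad m>s\ell.\tag{1}$$
The class is closed under tensor products and qubit permutations, and contains $|0\rangle$. We need two more properties.

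**Lemma 3.1.**

1. *The class $\mathcal C$ contains*
$$|\Gamma\rangle:=\frac12\sum_{x,y\in\{0,1\}}|x\rangle^{\otimes m'}|y\rangle^{\otimes(m-m')}|x\oplus y\rangle.$$
2. *For every $|\phi\rangle\in\mathcal C$, the qubits can be partitioned into "sites" of size at most $s$ so that $\mathcal X_\phi$ is spanned by vectors that each meet at most $\ell$ sites.*

*Proof.* First take $\mathcal C=\mathcal L_w$. The group of $|\Gamma\rangle$ is generated by $ZZ$ operators within each of the two registers, one $ZZZ$ operator, and two $X$-type operators of weight $w$. Each of the last two acts on one register and the final qubit. For item 2, use singleton sites.

Now take $\mathcal C=\mathcal D_d$. In $d-1$ layers, prepare two GHZ states on $\ell$ qubits each. In the last layer, apply a CNOT from one qubit of the first to one qubit of the second, and copy each of their other qubits onto a fresh qubit. This leaves $2\ell-1=m'$ copies of $x$, $2\ell-2=m-m'$ copies of $y$, and one copy of $x\oplus y$.

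For item 2, let $U$ be a depth-$d$ circuit preparing $|\phi\rangle$. Take as sites the supports of the gates in its last layer, with idle qubits as singletons. The first $d-1$ layers spread $Z_i$ to at most $\ell$ qubits. Hence the generator $UZ_iU^\dagger$ meets at most $\ell$ sites. ∎

The next lemma will show that several GHZ states cannot share the cost of being approximated.

**Lemma 3.2.** *Let $G_1,\dots,G_k$ be disjoint sets of $m$ qubits, and let $\mathcal X$ be the span of their indicator vectors. Every $|\phi\rangle\in\mathcal C$ satisfies*
$$\dim\mathcal X_\phi\ge2\dim(\mathcal X_\phi\cap\mathcal X).$$

*Proof.* Put $a=\dim(\mathcal X_\phi\cap\mathcal X)$. Identify $\mathcal X$ with $\mathbb F_2^k$, and choose $a$ coordinates onto which the intersection projects bijectively. Delete all qubits outside the corresponding sets $G_i$. Deleting coordinates does not increase dimension, and it preserves the spanning property in Lemma 3.1(2).

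It therefore suffices to prove the following. Suppose a code has that spanning property, its coordinates are partitioned into $a$ sets $G_i$ of size $m$, and it contains all their indicators. Then its dimension is at least $2a$.

We use induction on $a$, the case $a=0$ being trivial. Choose a basis from the given spanning vectors, and join two basis vectors if they meet a common site. The supports of the connected components partition the coordinates, and the code is the direct sum of their spans.

Suppose some $G_i$ meets the supports of two components. Restricting its indicator to each gives two independent codewords supported in $G_i$. Deleting $G_i$ then lowers the dimension by at least two, and induction applies.

Otherwise, the support of each component is a union of some number $a'\ge1$ of the sets $G_i$. A connected family of $r$ basis vectors meets at most $(\ell-1)r+1$ sites. If $r\le2a'-1$, then (1) gives
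$$ma'\le s\big((\ell-1)(2a'-1)+1\big)=2s(\ell-1)(a'-1)+s\ell<ma',$$
a contradiction. So $r\ge2a'$, and we sum over components. ∎

**The hard state.** Take a $k$-partite graph with $k\ge3$ and nonempty parts $V_1,\dots,V_k$. Add a vertex $*$ adjacent to every other vertex, and let $E^+$ be the resulting edge set.

Use $k$ registers $G_1,\dots,G_k$ of $m$ qubits, and one further qubit for each $v\in\bigcup_iV_i$. Thus $n=km+\sum_i|V_i|$. Fix $G_i'\subset G_i$ of size $m'$, and define vectors in $\mathbb F_2^n$ by
$$y_*=0,\qquad y_v=\mathbf 1_{G_i'}+\mathbf 1_{\{v\}}\quad(v\in V_i),\qquad y_{uv}=y_u+y_v.$$
The $y_v$ with $v\ne*$ are linearly independent modulo $\mathcal X$. Hence the *edge cosets* $y_{uv}+\mathcal X$, for $uv\in E^+$, are distinct and nonzero.

Write $|T\rangle$ for the uniform superposition over a set $T$. For a parameter $A\ge5k^2$, define
$$|\psi\rangle=\frac1{\sqrt{\mathcal N}}\Big(A|\mathcal X\rangle+\sum_{uv\in E^+}|y_{uv}+\mathcal X\rangle\Big),\qquad\mathcal N=A^2+|E^+|.$$
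Here $|\mathcal X\rangle$ consists of $k$ GHZ states and idle qubits.

This state can be prepared with $\mathrm{poly}(n)$ gates. First prepare the sparse superposition of $0$ and the $y_{uv}$. Then, for each $i$, apply a Hadamard to one qubit of $G_i\setminus G_i'$ and CNOTs from it to the rest of $G_i$. Compiling into a finite gate set adds only polylogarithmic overhead.

**Lemma 3.3.** *A linear subspace of $\mathbb F_2^n/\mathcal X$ of dimension at most $e$, where $e\ge1$, contains at most $\binom{e+1}2$ edge cosets. If equality holds, the corresponding edges form a clique on $e+1$ vertices.*

*Proof.* The cosets of the edges of a forest are independent, since any nonempty subforest has a leaf other than $*$. So if the edges in question form components with $c_1,c_2,\dots$ vertices, then $\sum_j(c_j-1)\le e$. Their number is at most $\sum_j\binom{c_j}2\le\binom{e+1}2$. Equality requires a single complete component on $e+1$ vertices. ∎

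**Lemma 3.4.** *Put $M=\binom{k+1}2$ and $\mathrm{val}(\phi)=\sqrt{2^k\mathcal N}\,|\langle\phi|\psi\rangle|$.*

1. *Some $|\phi\rangle\in\mathcal C$ has $\mathrm{val}(\phi)\ge A$. If the $k$-partite graph has a $k$-clique, then some $|\phi\rangle\in\mathcal C$ has $\mathrm{val}(\phi)\ge A+M$.*
2. *From any $|\phi\rangle\in\mathcal C$ with $\mathrm{val}(\phi)>A+M-1$, such a clique can be found in polynomial time.*

*Proof.* Choose $v_i\in V_i$ for each $i$. The uniform superposition over $\mathcal X+\mathrm{span}(y_{v_1},\dots,y_{v_k})$ is a product of $k$ copies of $|\Gamma\rangle$ and idle qubits, so it lies in $\mathcal C$. Its inner product with $|y+\mathcal X\rangle$ is $2^{-k/2}$ if that coset lies in its support, and zero otherwise. The support always contains $\mathcal X$. If the $v_i$ form a clique, it also contains the $M$ edge cosets on $\{*,v_1,\dots,v_k\}$. This proves item 1.

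For item 2, let $Y$ be the image of the support of $|\phi\rangle$ in $\mathbb F_2^n/\mathcal X$. It is an affine subspace, of dimension $e$, say. With $a=\dim(\mathcal X_\phi\cap\mathcal X)$, the support has size $2^{a+e}$ and meets each coset in $Y$ in $2^a$ points. Lemma 3.2 gives $a\le e$, and clearly $a\le k$. Therefore
$$|\langle\phi|y+\mathcal X\rangle|\le2^{(a-e-k)/2}\le2^{-\max(e,k)/2},$$
and the inner product vanishes for cosets outside $Y$. If $Y$ contains $r$ edge cosets, we obtain
$$\mathrm{val}(\phi)\le2^{-\max(e-k,0)/2}\big(A\cdot\mathbf 1[0\in Y]+r\big).$$
Lemma 3.3, applied to the linear span of $Y$, gives $r\le\binom{e+2}2$.

Suppose $e\ge k+1$. The quantity $2^{-e/2}\binom{e+2}2$ decreases for $e\ge4$, and $\binom{k+3}2\le2k^2\le0.4A$. Hence $\mathrm{val}(\phi)\le1.4A/\sqrt2<A$. If instead $e\le k$ and $0\notin Y$, then $\mathrm{val}(\phi)\le\binom{k+2}2<A$.

So $Y$ is a linear subspace of dimension at most $k$, and $r\ge M$. By Lemma 3.3, its edges form a clique on $k+1$ vertices, at least $k$ of which differ from $*$. We can list these edges by linear algebra. ∎

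*Proof of the lower bounds in Theorem 1.2.* Apply the construction to the compatibility graph. By Lemma 3.4, any $\tau\le2^{-k}A^2/\mathcal N$ is a valid promise. Set $\varepsilon=\tau/A$, so that
$$\varepsilon\le\frac{A}{2^k\mathcal N}<\frac{(A+M)^2-(A+M-1)^2}{2^k\mathcal N}.$$
If a clique exists, a successful proper learner must therefore return a state from which we can extract one. Cliques can be verified, so constantly many runs decide 3-colorability.

For item 1, fix $\tau$ and take $k=\lfloor\log(1/\tau)\rfloor-1$ and $A=5k^2n$. Then $\mathcal N\le2A^2$, so the promise is valid. Also $n=O(3^{N/k})$ and $1/\varepsilon=\Theta(n)$. A learner with the stated runtime would decide 3-colorability in time
$$O\big(n^{2c(k+2)+C}\big)\le O\big(3^{(4c+C/k)N}\big),$$
where the absolute constant $C$ accounts for state preparation and decoding. This contradicts QETH when $c$ and $\tau_0$ are small enough.

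For item 2, take $k=\lceil\sqrt N\rceil$, $A=5k^2$, and $\tau=2^{-k}A^2/\mathcal N$. Now $n\le k(m+3^k)$, so $k\le\log(1/\tau)\le5k$ for large $N$. In particular, $\varepsilon\ge\tau/(5\log^2(1/\tau))$. The total runtime would be $2^{25ck^2+O(k)}=2^{25cN+o(N)}$, which contradicts QETH for small $c$. ∎

### 3.2 Weight Two

We first give a penalty that singles out matchings among all stabilizer states. Let
$$J=\sum_{P\in\{X,Y,Z\}}\Big(\sum_{i=1}^nP_i\Big)^2.$$

**Lemma 3.5.** *In any stabilizer state, $\langle J\rangle$ is a nonnegative integer. It is zero exactly when the state is a product of singlets over a perfect matching.*

*Proof.* The operator $J$ is positive semidefinite and is an integer combination of Paulis. It annihilates every product of singlets.

Suppose $\langle J\rangle=0$. Each $\sum_iP_i$ then annihilates the state, so the state is invariant under $U^{\otimes n}$ for all $U\in SU(2)$. For each $i$, we have $1+\sum_{j\ne i}\langle Z_iZ_j\rangle=0$, so $\langle Z_iZ_j\rangle=-1$ for some $j$. Invariance gives $\langle X_iX_j\rangle=-1$ as well. Hence $i$ and $j$ form a singlet. ∎

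*Proof of the lower bound in Theorem 1.3.* Let $k\ge3$ be least such that $k\lfloor\log_3k\rfloor\ge N$. Then $k\log k=O(N)$, and the compatibility graph has $|V_i|\le k$. Fix surjections $\sigma_i:[k]\to V_i$.

Enumerate the at most $4^k$ nondecreasing maps $h:[k]\to[k]$. For $i<i'$ and $j\ne j'$, call $(i,j,i',j')$ *compatible* if $\sigma_i(h(j))$ is adjacent to $\sigma_{i'}(h(j'))$. Every map $[k]\to[k]$ has the form $h\circ\pi$ for some such $h$ and some permutation $\pi$. So a $k$-clique exists exactly when, for some $h$ and $\pi$, all tuples $(i,\pi(i),i',\pi(i'))$ with $i<i'$ are compatible.

For each $h$, take $n=2k$ qubits labeled $1,\dots,k,\bar1,\dots,\bar k$, and define
$$O_h=\sum_{\text{compatible}}X_iX_{\bar j}Z_{i'}Z_{\bar j'}-k^4J.$$
Its expectation in a stabilizer state is an integer. The first sum has at most $k^4$ terms, so by Lemma 3.5 this expectation is nonpositive unless the state is a product of singlets.

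In a product of singlets, a term of the first sum has expectation $1$ if both $i\bar j$ and $i'\bar j'$ are matched pairs, and $0$ otherwise. Thus every stabilizer state has $\langle O_h\rangle\le\binom k2$. Equality holds exactly for the singlet matchings given by a permutation whose tuples are all compatible.

The operator $O_h+3nk^4I$ is a sum of $\mu=O(k^6)$ signed nonidentity Paulis, with repetition. Set
$$\rho_h=2^{-n}\Big(I+\frac{O_h+3nk^4I}{\mu}\Big),\qquad\tau=2^{-n},\qquad\varepsilon=\frac{\tau}{2\mu}.$$
This state is a uniform mixture of $\mu$ states of the form $(I\pm W_x)/2^n$, so it can be prepared in polynomial time. The promise holds because some computational basis state has fidelity at least $2^{-n}$.

If $h$ admits a suitable permutation, then a state in $\mathcal{SP}_2$ attains $\binom k2$. By integrality, so does any stabilizer state returned by a successful learner for $\mathcal{SP}_b$. We can check this in polynomial time. Trying every $h$ would therefore decide 3-colorability in time
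$$2^{O(k)}\cdot2^{2ck\log(2k)}=2^{O(cN)+o(N)}.$$
This contradicts QETH for a small enough $c$, independent of $b$. ∎

## 4 Algorithm and Analysis

We now prove the upper bound in Theorem 1.3. Constants in this section may depend on $b$. Put $k=\lceil\log(1/\tau)\rceil\ge2$ and
$$\alpha=\frac{\tau^6}2,\qquad L=\frac{32}{\tau^4\alpha^2},\qquad L'=\frac{256L^2}{\alpha^2},\qquad K=\frac{4L'}{\alpha},$$
$$D=\lceil8b\ln(2L/\alpha)\rceil,\qquad\beta=4b\cdot4^{b^2},\qquad m_0=\max\{2b(b^2+1)D,\ 2\beta\lceil\log K\rceil\}.$$
Thus $1/\alpha,L,L',K$ are $2^{O(k)}$, while $D$ and $m_0$ are $O(k)$. For $m>m_0$, let $t(m)$ be the least positive integer $t$ with $(m/(\beta t))^t\ge K$. Our choice of $m_0$ ensures that $t(m)\le\lceil\log K\rceil$. The constant $\gamma$ below comes from Lemma 4.7.

Given a vector $x_0$, define a measure of total mass at most one, and its Fourier transform, by
$$\nu(x)=q(x)f(x+x_0),\qquad\hat\nu(y)=\sum_x\nu(x)(-1)^{[x,y]}.$$
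To estimate sums against $\nu$, draw $x\sim q$, measure $W_{x+x_0}$ on two more copies, and multiply the outcomes. The product has conditional mean $f(x+x_0)$. In each round below, we use enough copies that, with probability at least $1/2$, all estimated masses and Fourier coefficients are within $\alpha/1000$ of their true values.

We use three notions relative to a subspace $H\subseteq\mathbb F_2^{2n}$.

- An *atom* is a nonzero $y\in H$ of weight at most $b$ whose only restrictions in $H$ are $0$ and $y$.
- A vector is *free* if none of its nonzero restrictions lies in $H$.
- A *patch* is a nonempty set $C$ of at most $b$ qubits, together with a subspace $\Lambda\subseteq H$ that is the unsigned group of a stabilizer state on $C$.

**Algorithm 1: One attempt to find an optimizer in $\mathcal{SP}_b$**

*Input:* Copies of $\rho$, and $\tau$.
*Promise:* The optimal fidelity $F$ is at least $\tau$.
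*Output:* A state of fidelity $F$, with probability at least $k^{-O(k)}$.

1. Draw $x_0\sim q$, which defines $\nu$. Set $V=\{0\}$.
2. Repeat for at most $\lceil20\ln(1/\alpha)\rceil+1$ rounds:
   - (a) For every $y$ with $|y|\le b$, estimate $p_V(y):=\nu(V^\perp\setminus y^\perp)/\nu(V^\perp)$. Let $\mathcal G$ contain those $y$ whose estimate is at most $0.075$. Set $H=\mathrm{span}\,\mathcal G$.
   - (b) Greedily choose a maximal family of disjoint patches $(C_i,\Lambda_i)$. Let $R$ be the set of uncovered qubits and $m=|R|$. If $m\le m_0$, go to Step 3.
   - (c) Set $t=t(m)$. Let $\mathcal Y$ contain the free vectors $y$ supported in $R$ that have weight at most $2tb$ and whose estimate of $\hat\nu(y)$ is at least $\alpha/4$.
   - (d) Flip a fair coin. On heads, choose a uniform qubit of $R$ and a uniform atom $y$ acting on it. On tails, choose $y$ uniformly from $\mathcal Y$.
   - (e) Choose uniformly among the subsets of $\mathrm{supp}(y)$ of size at most $b$. Let $g$ be the restriction of $y$ to that subset, and replace $V$ by $\mathrm{span}(V,g)$.
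3. On one copy of $\rho$, measure each $C_i$ in the joint eigenbasis of $\Lambda_i$. Call the outcome $|\chi_i\rangle$, and set $\Pi_i=|\chi_i\rangle\langle\chi_i|\otimes I$.
4. On each of $\lceil\gamma^{-1}\ln(bD)\rceil+1$ copies, perform all the tests $\{\Pi_i,I-\Pi_i\}$. Discard every patch that fails at least once.
5. Let $Q$ consist of $R$ and the qubits of the discarded patches. Partition $Q$ by giving each qubit a uniform label in $[|Q|]$. If every part has size at most $b$, choose a uniform stabilizer state on each part, and output their tensor product with the surviving $|\chi_i\rangle$.

The attempt aborts if the loop is exhausted or any instruction cannot be carried out.

### 4.1 Correctness

Fix an optimizer $|\phi\rangle\in\mathcal{SP}_b$, with unsigned group $S$. From now on, "block" means a block of $|\phi\rangle$. We first show that the reweighting concentrates $\nu$ on few cosets of $S$.

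**Lemma 4.1.** *With probability at least $\tau^4\alpha/2$ over $x_0$, we have $\nu(S)\ge\alpha$, and there is a union $\Omega$ of at most $L$ cosets of $S$ with $\nu(\Omega^c)\le\alpha/16$.*

*Proof.* Condition on $x_0\in S$, which has probability at least $\tau^4$. By Lemma 2.1, the conditional distribution $q_S$ is bounded by $\tau^{-4}2^{-n}$.

For $x\in S$, let $\widetilde W_x=\pm W_x$ be the operator that fixes $|\phi\rangle$. The Hermitian operator $M=\mathbb E_{x\sim q_S}\widetilde W_x$ also fixes $|\phi\rangle$, so $M^2\succeq|\phi\rangle\langle\phi|$. By Jensen's inequality,
$$\mathbb E_{x_0}\nu(S)=q(S)\,\mathbb E_{x,x_0\sim q_S}\mathrm{tr}(\rho\widetilde W_x\widetilde W_{x_0})^2\ge\tau^4\,\mathrm{tr}(\rho M^2)^2\ge2\alpha.$$
Since $\nu(S)\le1$, we have $\nu(S)\ge\alpha$ with conditional probability at least $\alpha$.

Let $\Omega$ be the union of the cosets on which $f$ has average at least $1/L$. There are at most $L$ of them, by Lemma 2.1. For $x\notin\Omega$,
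$$\mathbb E_{x_0}f(x+x_0)\le\tau^{-4}/L=\alpha^2/32.$$
By Markov's inequality, $\nu(\Omega^c)>\alpha/16$ has conditional probability at most $\alpha/2$. ∎

Assume from now on that these conclusions hold. The large Fourier coefficients of $\nu$ then occupy few cosets, and many of them lie in $S$.

**Lemma 4.2.**

1. *The vectors $y$ with $|\hat\nu(y)|\ge\alpha/8$ lie in at most $L'$ cosets of $S$.*
2. *If $g_1,\dots,g_r\in S$ are independent and $1\le t\le r$, then at least $\frac\alpha2\binom rt$ distinct sums $y$ of at most $2t$ of them satisfy $\hat\nu(y)\ge\alpha/2$.*

*Proof.* For a coset $\omega\subseteq\Omega$, let $\nu_\omega$ be $\nu$ restricted to $\omega$. Since $S=S^\perp$, the value $|\hat\nu_\omega(y)|$ depends only on $y+S$. Parseval's identity and $\nu\le2^{-n}$ give
$$\sum_{y\bmod S}\hat\nu_\omega(y)^2=2^n\sum_{x\in\omega}\nu(x)^2\le1.$$
If $|\hat\nu(y)|\ge\alpha/8$, then $\sum_\omega|\hat\nu_\omega(y)|\ge\alpha/16$, so $\sum_\omega\hat\nu_\omega(y)^2\ge\alpha^2/(256L)$. The total of this last sum over all $y\bmod S$ is at most $L$. This proves item 1.

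For item 2, let $z,z'$ be independent uniform sums of exactly $t$ of the $g_i$. Then
$$\mathbb E\,\hat\nu(z+z')=\sum_x\nu(x)\big(\mathbb E_z(-1)^{[x,z]}\big)^2\ge\nu(S)\ge\alpha.$$
As $\hat\nu\le1$, at least an $\alpha/2$ fraction of pairs have $\hat\nu(z+z')\ge\alpha/2$. Fix a $z'$ for which this holds for at least that fraction of the $z$. The resulting vectors $z+z'$ are distinct. ∎

Call a round *good* if it starts with $V\subseteq S$ and its estimates are accurate. In a good round, $\nu(V^\perp)\ge\nu(S)\ge\alpha$. Hence, for $|y|\le b$,
$$p_V(y)\le0.05\ \Longrightarrow\ y\in\mathcal G\ \Longrightarrow\ p_V(y)\le0.1.\tag{2}$$

Call a block $B$ *clean* if $y|_B\in S$ for every $y\in H$, and *dirty* otherwise. Call a patch *sound* if it meets no dirty block. A sound patch has $\Lambda_i\subseteq S$. So the marginal of $|\phi\rangle$ on $C_i$ is a pure state in the eigenbasis of $\Lambda_i$, and $C_i$ is a union of blocks.

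**Lemma 4.3.** *In a good round, at most $D$ blocks are dirty, and at most $bD$ of the chosen patches are unsound.*

*Proof.* Choose $y_1,\dots,y_r\in\mathcal G$ that form a basis of $(H+S)/S$. Every dirty block meets the support of some $y_i$, so there are at most $br$ dirty blocks.

Let $\mathcal E$ be the set of $x$ that anticommute with at most $r/4$ of the $y_i$. By (2) and Markov's inequality, $\nu(\mathcal E)\ge0.6\,\nu(V^\perp)\ge0.6\alpha$.

For uniform $x$ in any coset of $S$, the bits $[x,y_i]$ are independent and uniform. By Hoeffding's inequality, $\mathcal E$ contains at most an $e^{-r/8}$ fraction of each coset. Thus $\nu(\mathcal E)\le Le^{-r/8}+\alpha/16$, which gives $r\le8\ln(2L/\alpha)$.

Finally, the patches are disjoint, and each unsound patch contains a qubit of a dirty block. ∎

The next lemma is the main step. Its bound does not depend on $n$.

**Lemma 4.4.** *In a good round with $m>m_0$, the guess $g$ lies in $S\setminus H$ with probability at least $k^{-O(1)}$.*

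*Proof.* At least $m/b$ blocks meet $R$. Any of them that is not contained in $R$ meets an unsound patch, and there are at most $b^2D$ such blocks. So the number of clean blocks contained in $R$ is at least
$$m/b-(b^2+1)D\ge m/(2b).$$
Call such a block *isolated* if every atom meeting it is supported inside it. At least one of the following two cases occurs.

*Case 1: at least $m/(4b)$ of these blocks are not isolated.* Suppose the coin is heads. With probability at least $1/(4b)$, the chosen qubit lies in a clean block $B$ and in the support of an atom that leaves $B$. At most $4^b$ atoms are supported in $B$. So the chosen atom $y$ leaves $B$ with probability at least $1/(4^b+1)$.

In that event, $y|_B\in S$ because $B$ is clean, and $y|_B\notin H$ because $y$ is an atom. Step 2(e) selects this restriction with probability at least $2^{-b}$.

*Case 2: there are $r\ge m/(4b)$ isolated blocks.* Each has $S_B\not\subseteq H$, since otherwise $(B,S_B)$ could be added to the family of patches. Choose $g_B$ of minimum weight in $S_B\setminus H$.

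Each $g_B$ is free. Indeed, a nonzero restriction $z\in H$ would lie in $S_B$ because $B$ is clean, and then $g_B+z$ would be a lighter element of $S_B\setminus H$.

Every sum of distinct $g_B$ is also free. To see this, note that $H$ is spanned by atoms, by repeatedly splitting the elements of $\mathcal G$. Hence restriction to an isolated block maps $H$ into $H$. If a restriction $z$ of the sum lies in $H$, then each $z|_B$ lies in $H$ and is a restriction of $g_B$. This forces $z=0$.

The $g_B$ are independent because their supports are disjoint. The definition of $t$ gives $(r/t)^t\ge4^{tb^2}K$, and in particular $r\ge t$. By Lemma 4.2(2),
$$|\mathcal Y|\ge\frac\alpha2\binom rt\ge\frac\alpha2\,4^{tb^2}K=2L'4^{tb^2}.$$

Call $y\in\mathcal Y$ *useful* if $y|_B\in S\setminus\{0\}$ for some block $B$. Suppose $y,y'\in\mathcal Y$ are not useful and lie in the same coset of $S$. For every block $B$,
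$$y|_B=0\iff y|_B\in S\iff y'|_B\in S\iff y'|_B=0.$$
So $y$ and $y'$ meet the same blocks, of which there are at most $2tb$, and they differ by an element of $S$ supported on these blocks. Each coset therefore contains at most $(2^b)^{2tb}=4^{tb^2}$ members of $\mathcal Y$ that are not useful. By Lemma 4.2(1), $\mathcal Y$ meets at most $L'$ cosets. Hence at least half of $\mathcal Y$ is useful.

Suppose the coin is tails and $y$ is useful, with witness $B$. Then $y|_B\notin H$ because $y$ is free. Step 2(e) selects this restriction with probability at least $(2tb+1)^{-b}\ge k^{-O(1)}$. ∎

After Step 3, let $E=\{i:\Pi_i|\phi\rangle\ne|\phi\rangle\}$ be the set of wrong patches.

**Corollary 4.5.** *With probability at least $k^{-O(k)}$, the algorithm completes Step 3 with $|R|\le m_0$ and $|E|\le bD$.*

*Proof.* In a good round, a guess $g\in S\setminus H$ preserves $V\subseteq S$. By (2), it also multiplies $\nu(V^\perp)$ by at most $0.95$. This mass stays between $\alpha$ and $1$, so at most $20\ln(1/\alpha)$ such rounds can occur in succession.

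By Lemmas 4.1 and 4.4, the loop therefore exits in a good round with probability at least $2^{-O(k)}(k^{-O(1)})^{O(k)}$.

In Step 3, consider the event that every sound patch returns the corresponding marginal of $|\phi\rangle$. Its projector dominates $|\phi\rangle\langle\phi|$, so it has probability at least $\tau$. Lemma 4.3 then gives $|E|\le bD$. ∎

It remains to locate $E$. This is the only part of the analysis that uses the optimality of $|\phi\rangle$. Write $\Pi_U=\prod_{i\in U}\Pi_i$ and $\kappa=2^{-1/(2b^2)}$.

**Lemma 4.6.** *For every $U\subseteq E$, we have $|\langle\phi|\rho\,\Pi_U|\phi\rangle|\le\kappa^{|U|}F$.*

*Proof.* For each $i\in U$, choose a signed stabilizer $P_i$ of $|\chi_i\rangle$ that does not fix $|\phi\rangle$. Measuring $P_i$ on $|\phi\rangle$ gives $+1$ with probability at most $1/2$.

Each patch shares a block with at most $b(b-1)$ other patches. So $U$ contains at least $|U|/b^2$ patches of which no two meet a common block. Their outcomes are independent. Hence all the $P_i$ give $+1$ with probability at most $\kappa^{2|U|}$.

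Choose a product of single-qubit Pauli eigenbases on $\bigcup_{i\in U}C_i$ that diagonalizes every $P_i$. In this basis, expand
$$|\phi\rangle=\sum_z\sqrt{p_z}\,|z\rangle|\phi_z\rangle.$$
Single-qubit Pauli measurements leave the rest of each block in a stabilizer state. So, with $|\chi_U\rangle=\bigotimes_{i\in U}|\chi_i\rangle$, each state $|\xi_z\rangle=|\chi_U\rangle|\phi_z\rangle$ lies in $\mathcal{SP}_b$. Optimality and Cauchy–Schwarz give $|\langle\phi|\rho|\xi_z\rangle|\le F$. Therefore
$$|\langle\phi|\rho\,\Pi_U|\phi\rangle|\le F\sum_z\sqrt{p_z}\,|\langle\chi_U|z\rangle|.$$
Only those $z$ on which every $P_i$ equals $+1$ contribute. By Cauchy–Schwarz, the sum is at most $\kappa^{|U|}$. ∎

Let $T$ be the random set of patches that fail on one copy in Step 4.

**Lemma 4.7.** *There is a constant $\gamma\in(0,1)$, depending only on $b$, such that every $E'\subseteq E$ of size $r\ge1$ satisfies*
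$$\Pr\big[T\subseteq E\text{ and }|T\cap E'|>\gamma r\big]\ge2^{-O(r)}\tau.$$

*Proof.* Put $\lambda=(1+\kappa)/2<1$, and define $\gamma$ by $6^\gamma=\lambda^{-1/2}$. Let
$$\Delta_T=\prod_{i\in T}(I-\Pi_i)\prod_{i\notin T}\Pi_i,\qquad a_T=\frac{\mathrm{Re}\langle\phi|\rho\,\Delta_T|\phi\rangle}{F},\qquad u(z)=\sum_Ta_Tz^{|T\cap E'|}.$$
Then $a_T=0$ unless $T\subseteq E$, and $u(1)=1$.

For $z\in[0,1/2]$, let $U$ contain each element of $E'$ independently with probability $1-z$. Since $\Pi_U=\sum_{T\cap U=\emptyset}\Delta_T$, Lemma 4.6 gives
$$|u(z)|=\Big|\mathbb E_U\sum_{T\cap U=\emptyset}a_T\Big|\le\big(z+(1-z)\kappa\big)^r\le\lambda^r.$$

Let $\theta$ be the sum of $|a_T|$ over the sets $T\subseteq E$ with $|T\cap E'|>\gamma r$. Removing these terms from $u$ leaves a polynomial $v$ of degree at most $\gamma r$. It satisfies $v(1)\ge1-\theta$, and $|v|\le\lambda^r+\theta$ on $[0,1/2]$.

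By the extremal property of Chebyshev polynomials [17], a real polynomial of degree at most $j$ that is bounded by $1$ on $[-1,1]$ has magnitude at most $(3+\sqrt8)^j\le6^j$ at $3$. After rescaling, this gives
$$1-\theta\le\lambda^{-r/2}(\lambda^r+\theta),\qquad\text{so}\qquad\theta\ge\tfrac12\big(1-\sqrt\lambda\big)\lambda^{r/2}.$$

On the other hand,
$$|a_T|\le\sqrt{\mathrm{tr}(\rho\Delta_T)/F}\,\big\|\Delta_T|\phi\rangle\big\|,\qquad\sum_T\big\|\Delta_T|\phi\rangle\big\|^2=1.$$
By Cauchy–Schwarz, the probability in the lemma is at least $F\theta^2$. ∎

**Theorem 4.8.** *Under the promise $F\ge\tau$, Algorithm 1 outputs $|\phi\rangle$ with probability at least $k^{-O(k)}$.*

*Proof.* Condition on the event in Corollary 4.5. During Step 4, let $E'$ be the set of wrong patches that have not yet failed.

If $E'\ne\emptyset$, Lemma 4.7 shows that, with probability at least $2^{-O(k)}$, the next copy exposes more than a $\gamma$ fraction of $E'$ and no correct patch fails. If $E'=\emptyset$, then no correct patch fails with probability at least $\tau$. The number of copies is $O(\log k)$ and suffices to exhaust $E'$. So Step 4 discards exactly $E$ with probability at least $2^{-O(k\log k)}$.

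In that event, $|Q|\le m_0+b^2D=O(k)$, and $|\phi\rangle$ is the product of the surviving $|\chi_i\rangle$ with a member of $\mathcal{SP}_b$ on $Q$. Step 5 guesses this member with probability at least $|Q|^{-|Q|}2^{-O(|Q|)}\ge k^{-O(k)}$. ∎

### 4.2 Time Complexity

An attempt has $O(k)$ rounds. There are $n^{O(b)}$ possible atoms and patches, and membership in $H$ is decided by linear algebra. Only Step 2(c) needs further accounting.

Since $2tb\le m$, the number of vectors enumerated there is at most
$$\Big(\frac{3em}{2tb}\Big)^{2tb}\le\Big(\frac{5m}t\Big)^{2tb}.$$
For $t\ge2$, the minimality of $t$ gives
$$(m/t)^t\le m\big(m/(t-1)\big)^{t-1}\le m\beta^tK.$$
The bound $(m/t)^t\le m\beta^tK$ also holds for $t=1$. As $t=O(k)$, we enumerate at most $n^{2b}2^{O(k)}$ vectors. Testing whether one is free requires checking at most $2^{2tb}=2^{O(k)}$ restrictions. By Hoeffding's inequality and a union bound, each estimate takes time $\mathrm{poly}(n)2^{O(k)}$.

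Every attempt therefore takes time $\mathrm{poly}(n)2^{O(k)}$. We make $k^{O(k)}$ attempts and select among their outputs as in Section 2.2. The total runtime is
$$\mathrm{poly}(n)\,k^{O(k)}/\varepsilon^2=\mathrm{poly}(n)\,(1/\tau)^{O(\log\log(1/\tau))}/\varepsilon^2.$$
This completes the proof of Theorem 1.3.

## 5 Discussion and Open Problems

Our hard instances need $\varepsilon$ to be smaller than $\tau$ by at least a polylogarithmic factor. Does superpolynomial hardness persist when $\varepsilon=\tau/2$? Can the lower bound in Theorem 1.3 be proved with pure inputs?

For $d\ge2$, we prove only a lower bound for proper learning of $\mathcal D_d$. Since $\mathcal D_d\subseteq\mathcal L_{2^d}$, Appendix A produces a list containing an optimizer in time $n^{O(\log(2/\tau))}$. Selecting a proper output from that list would require recognizing the depth-$d$ states in it, which we have not addressed.

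Finally, the exponent of $n$ in our algorithm for $\mathcal L_w$ grows linearly with $w$, whereas our lower bound does not grow with $w$. Is $\Theta(w\log(1/\tau))$ the right exponent?

## Appendix A: Agnostic Tomography for Any Constant Weight

We prove the upper bound in Theorem 1.2 by stabilizer bootstrapping [2], with exhaustive search in place of sampling. Assume $n\ge2$. Call a signed Pauli *short* if its weight is at most $w$.

Enumerate all lists of at most $\lceil100\ln(1/\tau)\rceil$ commuting short Paulis. For each list, let $\Pi$ project onto its joint $+1$ eigenspace. Estimate $\mathrm{tr}(\Pi\rho)$, and $\mathrm{tr}(P\,\Pi\rho\Pi)$ for every short $P$, to within $\tau/100$. Skip the list if the first estimate is below $\tau/2$. Otherwise, collect the $P$ whose estimated expectation in $\rho_\Pi=\Pi\rho\Pi/\mathrm{tr}(\Pi\rho)$ exceeds $1/2$. If they generate the stabilizer group of a state, record that state. It lies in $\mathcal L_w$.

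**Lemma A.1.** *If the estimates are accurate, every $|\phi\rangle\in\mathcal L_w$ of fidelity at least $\tau$ is recorded.*

*Proof.* Start with the empty list. While some short stabilizer of $|\phi\rangle$ gives $+1$ on $\rho_\Pi$ with probability at most $0.99$, append it. Each step multiplies $\mathrm{tr}(\Pi\rho)$ by at most $0.99$. This quantity stays at least $\tau$, so the process ends at one of the enumerated lists.

For that list, every short stabilizer of $|\phi\rangle$ has expectation above $0.98$ in $\rho_\Pi$, and its negative has expectation below $-0.98$. Any other short Pauli $P$ anticommutes with a short stabilizer $P'$. Since $\langle P\rangle^2+\langle P'\rangle^2\le1$, we have $|\langle P\rangle|<0.2$. So the procedure collects exactly the short stabilizers of $|\phi\rangle$, and these generate its stabilizer group. ∎

There are $n^{O(w\log(2/\tau))}$ lists, and each takes time $n^{O(w)}\mathrm{poly}(1/\tau)$ to process. Selecting among the recorded states as in Section 2.2 gives total runtime $n^{O(w\log(2/\tau))}/\varepsilon^2$. This completes the proof of Theorem 1.2.
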